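# Minimal Mechanism Shifts under Selection Bias Identify Elimination Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn a causal graph from several contexts is to choose the DAG in which the fewest mechanisms change. Under selection bias, however, one shift changes many observed mechanisms of the true graph. In this paper, we ask which graph then has the fewest changes, and answer this for any number of hidden confounders and selectors. Confounding alone never makes a minimizer reverse a causal edge. On the ancestors of the selectors, in contrast, the minimizing orders are exactly those of optimal elimination trees of an undirected graph. This yields a necessary and sufficient graphical condition for a causal minimizer to exist at all shift rates. In sparse random graphs, every minimizer makes almost every selected variable an ancestor of all its causes, even if the selection rule never changes. The sparsest achievable shifts are given by tree-depth in the worst case and, on chains, by entropy on average. Finally, we give a different criterion that, without confounders, recovers exactly the causal orders compatible with the observed invariances.

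## 1 Introduction

When a system is observed in different contexts, usually only a few of its causal mechanisms differ between them. A wrong factorization mixes these mechanisms, so more of its factors change. This is the principle of minimal changes [2, 3]. Without structural biases it is provably correct: the true DAG minimizes the number of changed mechanisms over all DAGs [2].

Nanavati, Vreeken and Kaltenpoth [1] showed that structural biases spread shifts through the graph. A shifting confounder changes the observed mechanisms of its children, and a shifting selector changes those of all its ancestors. They use this difference to classify the bias, given a causal graph. But the set of affected variables depends on the graph in which we read it. Can another graph make the shifts sparse again, and what would that graph describe?

Table 1 shows a small case. The true graph is $X_1\to X_2\to X_3$, and only observed variables shift. The rival graph $X_1\leftarrow X_2\to X_3$ never has fewer changes in the unbiased or the confounded system. Under a fixed selection rule on $X_3$, it has fewer expected changes whenever $X_3$ shifts more often than $X_1$.

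| Graph | Observed mechanism | Unbiased | Hidden cause of all three | Selection on $X_3$ |
|---|---|---|---|---|
| true | $X_1$ | 1 | 1 | 1, 2, 3 |
| true | $X_2$ given $X_1$ | 2 | 1, 2 | 2, 3 |
| rival | $X_2$ | 1, 2 | 1, 2 | 1, 2, 3 |
| rival | $X_1$ given $X_2$ | 1, 2 | 1, 2 | 1, 2 |

*Table 1: Observed variables whose shifts change each mechanism. The mechanism of $X_3$ is common to both graphs.*

We show that under selection, minimizing changes amounts to building an optimal search tree. A shift changes the mechanisms on one path from the root, so the best graph puts separators and frequently shifting variables on top. We determine when this is compatible with the causal order, and show that in sparse random graphs it is not. The data can nevertheless identify the causal order, through the *last* mechanism that changes.

All proofs are in the appendix.

## 2 Related Work

Causal discovery from changes goes back to Tian and Pearl [6]. Ghassami et al. [3] minimize changes in linear models. Perry et al. [2] introduce the nonparametric mechanism shift score and prove its consistency without selection or confounding within contexts. Related methods minimize the dependence between changes [4, 5], and Mameche et al. [5] allow hidden confounders.

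Constraint-based methods handle selection in observational [7] and interventional data [8, 9]. Karlsson and Krijthe [10] note that a varying selection rule can be mistaken for confounding. Closest to us are Nanavati et al. [1], whose signature theorem covers one hidden variable shifting alone in the true graph, and Lee [11], who finds that falsely inferred intervention targets concentrate on the ancestors of a selected variable. We let all variables shift and optimize over the graph. We know of no earlier description of the minimizers under selection.

Elimination trees come from sparse matrix factorization [12]. That a local update alters only a path to the root is known for Cholesky factors [13] and in incremental inference [14]. Our Lemma A.2 is the causal form of this fact. The least height of such a tree is the tree-depth [15], and Høgemo et al. [16] study the least total depth. Our contribution is to reduce the search over all causal graphs to this problem and to derive the consequences for causal discovery. Our algorithm borrows the idea of locating a shift through conditionals given all other variables [20, 21].

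## 3 Preliminaries

### 3.1 Problem Setting

As in [1], $\mathcal G^*$ is a DAG on $V=X\cup Z\cup S$. The $d$ variables in $X$ are observed. Each confounder in $Z$ has no parents and a nonempty set of children in $X$. Each selector in $S$ has no children and a nonempty set of parents in $X$. Selectors are binary, and in context $c$ we observe $Q^c=P^c(X\mid S=\mathbf 1)$.

We write $\mathrm{pa}(v)$ for the parents of $v$ in $\mathcal G^*$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The ancestors $\mathrm{an}(W)$ include $W$. A set $W\subseteq X$ is *ancestrally closed* if $\mathrm{an}(W)\cap X=W$. An order is *causal* if ancestors come first. The *selected region* is
$$R=X\cap\mathrm{an}(S).$$

For a candidate DAG $H$ on $X$ and a pair of contexts $c,c'$, the *affected set* is
$$A^H=\{i\in X: Q^c(x_i\mid x_{\mathrm{pa}_H(i)})\neq Q^{c'}(x_i\mid x_{\mathrm{pa}_H(i)})\}.$$

**Problem Statement.** *Determine how the DAGs that minimize $\mathbb E|A^H|$ order the variables, and how small their affected sets are.*

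### 3.2 Intrinsic Shifts and Shift Scores

Let $\Delta\subseteq V$ be the set of variables whose true mechanisms differ between the two contexts.

**Assumption 1 (Independent Shifts).** Each $v\in V$ lies in $\Delta$ independently with probability $p_v<1$, and $p_v>0$ for all $v\in X$.

A hidden variable with $p_v=0$ is *static*. We use the *rates* $\lambda_v=-\log(1-p_v)$ and put $\lambda(W)=\sum_{v\in W}\lambda_v$.

For $i\in X$ and $C\subseteq X\setminus\{i\}$, let $I(i\mid C)$ be the set of $v\in V$ such that a new parent $F_v\to v$ is d-connected to $i$ given $C\cup S$.

**Assumption 2 (Shift Faithfulness).** The conditional $Q(x_i\mid x_C)$ differs between the contexts if and only if $\Delta$ meets $I(i\mid C)$.

This is the Markov property together with faithfulness for the graph with a context node, as in [2]. For discrete variables, faithfulness holds for almost all parameters [19].

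Write $I_i^H=I(i\mid \mathrm{pa}_H(i))$. For a continuous, strictly increasing $\phi$ with $\phi(0)=0$, define
$$\mathrm{score}(H)=\sum_{i\in X}\phi\big(\lambda(I_i^H)\big).$$
The choice $\phi(t)=1-e^{-t}$ gives $\mathbb E|A^H|$, the population version of the score in [2]. The *linear score*, $\phi(t)=t$, is its first-order form for rare shifts.

A *minimizer* minimizes the score either over all DAGs on $X$ or over all complete DAGs, that is, over orders. Our results hold for both classes.

## 4 Theory

### 4.1 The Graphs with the Fewest Shifts

We first explain the last column of Table 1.

**Example 4.1.** Let $Q(x)\propto f_1(x_1)f_2(x_2\mid x_1)f_3(x_3\mid x_2)w(x_3)$, where $w$ is the retention probability. Then
$$Q(x_2\mid x_1)\propto f_2(x_2\mid x_1)\sum_{x_3}f_3(x_3\mid x_2)w(x_3),\qquad Q(x_1\mid x_2)\propto f_1(x_1)f_2(x_2\mid x_1).$$
Without selection the sum equals one, and $f_3$ drops out. With selection, we can remove a factor only by conditioning on variables that separate it from the target.

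Separation is an undirected notion. The next definition gives the graph in which it takes place.

**Definition 4.2 (Scopes and Elimination Forests).** Join two nodes of $R$ if they share a hidden parent, and call the resulting components *districts*. Each $v\in\mathrm{an}(S)$ has a *scope* $K_v\subseteq R$:

- If $v$ lies in a district $D$, or is a hidden parent of a node in $D$, then $K_v=D\cup(\mathrm{pa}(D)\cap X)$.
- If $v$ is a selector, then $K_v=\mathrm{pa}(v)$.

Let $U$ be the graph on $R$ that joins two nodes when they share a scope. For $W\subseteq R$, put $J(W)=\{v\in\mathrm{an}(S):K_v\cap W\neq\emptyset\}$.

Given an order $\tau$ of $R$, let $T_i$ be the component of $i$ in $U$ after deleting the predecessors of $i$. These sets are nested or disjoint, and form the subtrees of the *elimination forest* of $\tau$. The order is *optimal* if it minimizes
$$\mathrm{cost}(\tau)=\sum_{i\in R}\phi\big(\lambda(J(T_i))\big).$$

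Without confounders, $U$ is the moral graph of $\mathrm{an}(S)$ with the selectors removed.

Let $\ell_v$ be the last node of $K_v$. Since $K_v$ is a clique, it meets $T_i$ exactly when $\ell_v\in T_i$. With roots at depth one, the linear cost is therefore
$$\sum_{v\in \mathrm{an}(S)}\lambda_v\,\mathrm{depth}(\ell_v).\tag{1}$$

**Theorem 4.3 (Minimal Shifts Yield Optimal Elimination Forests).** *Let $H$ be a minimizer.*

1. *If $a\to k$ is an edge of $\mathcal G^*$ between observed variables and $k\notin R$, then $H$ does not contain $k\to a$.*
2. *Every topological order of $H$ restricts to an optimal order of $R$. For this order, $\lambda(I_i^H)=\lambda(J(T_i))$ for all $i\in R$.*
3. *Conversely, every optimal order of $R$, followed by a suitable causal order of $X\setminus R$, is a topological order of some minimizer.*

The two biases thus affect graph learning very differently. Without selection, every minimizing order is causal, however the variables are confounded. Within the selected region, the optimal orders depend on $\mathcal G^*$ only through its scopes, which are unordered sets.

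### 4.2 Ancestral Closure and Reversed Causes

In [1], ancestral closure of the affected set indicates selection. Applied to scopes, the same notion decides whether minimal changes are compatible with the causal order.

**Theorem 4.4 (When a Causal Minimizer Exists).** *The following are equivalent.*

1. *For all rates, some minimizer has a causal topological order.*
2. *Every scope is ancestrally closed.*

Without confounders, the second condition says that $\mathcal G^*$ is transitively closed on $\mathrm{an}(S)$. This rarely holds, but one might hope that failures need unequal rates or a shifting selector. They need neither.

**Theorem 4.5 (Selected Variables Become Causes).** *Let $Z=\emptyset$, and let there be one selector, static or not, with parent set $B$. Say that $H$ inverts $b\in B$ if $b$ is an ancestor in $H$ of every node of $\mathrm{an}(b)$.*

1. *If $H$ is a minimizer, $\mathrm{an}(b)\cap\mathrm{an}(B\setminus\{b\})=\emptyset$ and $\lambda(I^H_b)>\lambda(\mathrm{an}(b))$, then $H$ inverts $b$.*
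2. *Let the observed graph be an Erdős–Rényi DAG, with each forward edge present independently with probability $\gamma/d$. Let $B$ be an independent uniform $k$-subset of $X$, and let the observed rates differ by at most a factor $\rho$. Let $N$ be the largest number of nodes of $B$ that a minimizer fails to invert. Then*
$$\frac{\mathbb E N}{k}\le e^{2\gamma}\,\frac kd+2\sqrt{\frac{\rho e^{\gamma}}{k}}.$$

For fixed $\gamma>0$ and $\rho$, the bound vanishes when $k\to\infty$ and $k=o(d)$. A constant fraction of $B$ has parents in this regime, and almost all of these variables are placed upstream of their causes.

### 4.3 The Sparsest Achievable Shifts

We next quantify how much sparsity a change of graph can restore. The *tree-depth* $\mathrm{td}(U)$ is the least height of an elimination forest of $U$.

**Proposition 4.6 (Tree-Depth, Entropy and Hardness).**

1. *The minimum over $H$ of the largest number of mechanisms in $R$ that a single shift changes is $\mathrm{td}(U)$.*
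2. *For the chain $X_1\to\dots\to X_d\to S$, with rates summing to one, the least linear score lies between $\mathrm{Ent}(\lambda)$ and $\mathrm{Ent}(\lambda)+2$, where $\mathrm{Ent}$ is the entropy in bits. Every binary search tree on $1,\dots,d$ is the unique optimal forest for some rates.*
3. *Computing $\min_H\mathbb E|A^H|$ is NP-hard, even given $\mathcal G^*$, with no confounders, static selectors and equal observed rates.*

On a chain with equal rates, a shift changes about $d/2$ mechanisms of the true graph on average. In the minimizer of the linear score it changes about $\log_2 d$. The set that moves with the selector is one root path, so it can miss nearly all variables that are subject to selection.

Two natural modifications of the score do not help.

**Proposition 4.7 (Other Scores).**

1. *There is no function $g$ such that the causal order uniquely minimizes $\sum_i g(\Pr[i\in A^H])$ over orders, for all chains with a static selector and all rates.*
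2. *Fix $\lambda$ and use the rates $\varepsilon\lambda$. For small enough $\varepsilon$, every $H$ that minimizes the total correlation of the indicators $\mathbf 1[i\in A^H]$ also minimizes the linear score.*

For rare shifts, making the changes as independent as possible therefore leads to the same elimination forests.

## 5 The LastShift Algorithm

In this section we assume $Z=\emptyset$. The selectors and the targets of the shifts are unknown.

Call an order of $X$ *irredundant* if, in its complete DAG, every variable is the last element of the affected set with positive probability. Such an order can be built greedily.

**Algorithm 1 (LastShift).** The input is $n$ pairs of contexts.

1. For each pair $e$, find the set $L_e$ of variables whose conditional given all other observed variables changes.
2. Start from an empty list $W$. While some $L_e\setminus W$ has exactly one element, append that element to $W$.
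3. If $W$ omits a variable, report failure.
4. Return the order $W$. As parents of $i$, return the other variables common to all $L_e$ whose last element is $i$.

Call two models, each a graph with rates, *indistinguishable* if they give the same law to the set of pairs $(i,C)$ for which $Q(x_i\mid x_C)$ changes.

**Theorem 5.1 (Soundness and Completeness).** *Let $Z=\emptyset$.*

1. *An order is irredundant if and only if it is causal in some unconfounded model indistinguishable from the true one.*
2. *If all selectors are static, the irredundant orders are exactly the true causal orders.*
3. *Suppose the tests are exact, the pairs are independent, and*
$$n\ge \frac{e^{\lambda(V)}\log(d/\delta)}{\min_{i\in X}p_i}.$$
*With probability at least $1-\delta$, Algorithm 1 returns an irredundant order and, if all selectors are static, the true graph on $X$. It uses $nd$ tests.*

For example, take Theorem 4.5 with a static selector and $p_i=1/d$. Then $O(d\log d)$ pairs identify the whole graph, while every minimizer of the shift score inverts almost all selected variables.

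## 6 Discussion & Conclusion

We asked which graph makes mechanism shifts sparsest under structural biases. Confounding spreads shifts, but a causal order remains optimal. Selection turns the problem into the design of a search tree, whose shape reflects separators and shift frequencies. A method that first learns a graph by minimal changes and then inspects it for selection may therefore be working with reversed edges.

**Limitations.** Our results concern exact invariance, and we report no experiments. Distant effects of selection can be weak, so finite-sample tests may see smaller affected sets than our theory counts. We assume that selection acts after the mechanisms, unlike in [8]. Algorithm 1 excludes confounders, tests conditionals with large conditioning sets, and has a useful guarantee only when the total rate is moderate.

## Appendix A: Proofs

For a set $A=\mathrm{an}(A)$, let $M(A)$ be its moral graph, the union of the cliques $\mathrm{fa}(v)$ for $v\in A$. Two nodes are d-connected given $W$ exactly when a path avoiding $W$ joins them in the moral graph of the ancestors of the two nodes and $W$ [18].

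Apply this to $F_v$ and $i$, with $A=\mathrm{an}(\{i\}\cup C\cup S)$. The node $F_v$ is isolated if $v\notin A$, and has neighbors $\mathrm{fa}(v)$ otherwise. Hence
$$v\in I(i\mid C)\iff v\in A\ \text{ and }\ \mathrm{fa}(v)\text{ meets the component of }i\text{ in }M(A)-(C\cup S).\tag{2}$$

**Lemma A.1.** *Let $A$ and $A'$ be the ancestor sets in (2) for $(i,C)$ and $(i,C')$. If $A'\subseteq A$ and $C\cap A'\subseteq C'$, then $I(i\mid C')\subseteq I(i\mid C)$.*

*Proof.* The graph $M(A')$ is a subgraph of $M(A)$, and a path in it that avoids $C'$ also avoids $C$. Now apply (2). ∎

**Lemma A.2.** *Let $i\in R$ and $C\subseteq R\setminus\{i\}$, and let $T$ be the component of $i$ in $U-C$. Then $I(i\mid C)=J(T)$.*

*Proof.* Here $A=\mathrm{an}(S)$. Put $M=M(A)-S$, and let $Z_D$ be the set of hidden parents of a district $D$.

If $Z_D=\emptyset$, then $D=\{v\}$ and $K_v=\mathrm{fa}(v)$ is a clique of $M$. The scope of a selector is also a clique of $M$. If $Z_D\neq\emptyset$, then $Z_D$ is connected in $M$, because parents of a common child are adjacent. Its outside neighbors are exactly the scope of $D$.

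Every edge of $M$ between observed nodes lies in a scope. Together, these facts show that two observed nodes are connected in $M-C$ exactly when they are connected in $U-C$. So the component $\Gamma$ of $i$ in $M-C$ has observed part $T$.

It remains to show that $\mathrm{fa}(v)$ meets $\Gamma$ exactly when $K_v$ meets $T$. If $\mathrm{fa}(v)$ contains no confounder, then $\mathrm{fa}(v)\setminus S=K_v$, and we are done. Otherwise $\mathrm{fa}(v)$ meets some $Z_D$ and lies in $Z_D\cup K_v$. Both conditions are then equivalent to $Z_D\subseteq\Gamma$. ∎

### Proof of Theorem 4.3

Let $\sigma$ be a topological order of $H$, and let $\tau$ be its restriction to $R$.

**Inside the selected region.** For $i\in R$, apply Lemma A.1 with $C=\mathrm{pa}_H(i)$ and with $C'$ the set of $\tau$-predecessors of $i$. Its conditions hold because $A'=\mathrm{an}(S)$ and $C\cap R\subseteq C'$. By Lemma A.2,
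$$J(T_i)\subseteq I_i^H.\tag{3}$$
This step does not use that $H$ is a minimizer.

**Outside the selected region.** We choose a causal order $\pi$ of $X\setminus R$, and a new parent set $C_i$ for each $i\notin R$.

For the class of all DAGs, take any causal $\pi$ and put $C_i=(X\cap\mathrm{an}(\{i\}\cup S))\setminus\{i\}$.

For the class of complete DAGs, let $t(i)$ be the least $t$ with $i\in\mathrm{an}(\{\sigma_1,\dots,\sigma_t\})$. Let $\pi$ sort by $t(i)$, breaking ties by a fixed causal order. An ancestor never has a larger value of $t$, so $\pi$ is causal. Let $C_i$ consist of $R$ and the $\pi$-predecessors of $i$.

In both cases $C_i\cup\{i\}$ is ancestrally closed. It is also contained in $\mathrm{an}(\{i\}\cup\mathrm{pa}_H(i)\cup S)$. In the second case this holds because $t(i)$ is at most the position of $i$ in $\sigma$. Lemma A.1 gives
$$I(i\mid C_i)\subseteq I_i^H.\tag{4}$$

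**Comparison.** For any order $\tau'$ of $R$, let $H(\tau')$ be complete on $R$ in the order $\tau'$, with parent sets $C_i$ elsewhere. This DAG belongs to the class under consideration, and $(\tau',\pi)$ is a topological order of it. Its score is $\mathrm{cost}(\tau')+\kappa$, where $\kappa$ does not depend on $\tau'$. By (3), (4) and the minimality of $H$,
$$\mathrm{cost}(\tau)+\kappa\le\mathrm{score}(H)\le\mathrm{cost}(\tau')+\kappa\qquad\text{for all }\tau'.$$
Hence $\tau$ is optimal, and $H(\tau')$ is a minimizer for every optimal $\tau'$. Taking $\tau'=\tau$ shows that the two sides of each inclusion (3) and (4) have equal total rate. This proves parts 2 and 3.

For part 1, suppose that $k\in\mathrm{pa}_H(a)$. Since $a\in\mathrm{fa}(k)$, (2) gives $k\in I_a^H$. In $H(\tau)$, the ancestor set in (2) for $a$ does not contain $k$, because $k\notin R$ and $k$ follows $a$ in $(\tau,\pi)$. So the inclusion for $a$ loses the rate $\lambda_k>0$, a contradiction. ∎

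### Proof of Theorem 4.4

By Theorem 4.3, statement 1 says that for all rates some causal order of $R$ is optimal.

**Necessity.** Suppose that $K_v$ is not ancestrally closed. Then there is an observed edge $a\to b$ with $b\in K_v$ and $a\notin K_v$. Fix $\lambda_v>0$, and for the moment set all other rates to zero. The cost is then $\phi(\lambda_v)$ times the number of sets $T_i$ that meet $K_v$.

For an order that starts with $K_v$, this number is $|K_v|$. In a causal order, $a$ precedes its $U$-neighbor $b$, so $T_a$ also meets $K_v$. The number is then at least $|K_v|+1$. By continuity, no causal order is optimal when the other rates are positive and small enough.

**Sufficiency.** Suppose that all scopes are ancestrally closed. Among the optimal orders, choose $\tau$ with the fewest inversions relative to a fixed causal order. If $\tau$ is not causal, some edge $a\to b$ has $b$ before $a$. Exchanging $a$ and $b$ lowers the number of inversions. To reach a contradiction, we show that it raises the cost at no position.

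The nodes $a$ and $b$ are adjacent in $U$, and every scope containing $b$ contains $a$. Fix a position, and let $W$ be the set of nodes from that position onward in $\tau$.

If $W$ contains both $a$ and $b$, or neither, the component at this position is unchanged. Otherwise $W$ contains only $a$, and the exchange replaces it by $b$. Replacing $b$ by $a$ maps edges of the new induced subgraph to edges of $U[W]$. It therefore maps the new component into the old one. So every scope that meets the new component meets the old one, and the cost at this position does not rise. ∎

### Proof of Theorem 4.5

**Part 1.** Put $Y=\mathrm{an}(b)$. A node of $R\setminus Y$ is an ancestor of $B\setminus\{b\}$, so it has no parent in $Y$. The scopes that meet $Y$ are therefore the sets $K_u\subseteq Y$ for $u\in Y$, and the set $B$, which meets $Y$ only in $b$.

Take any topological order of $H$. Its restriction $\tau$ to $R$ is optimal by Theorem 4.3. Let $x$ be the first node of $Y$ in $\tau$, and suppose that $x\ne b$. Move $b$ to just before $x$, giving an order $\tau'$ with components $T'_i$. Then:

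- $T'_b=T_x$, because the same nodes remain at these two steps, and they include the connected set $Y$.
- $T'_i\subseteq T_i$ for all $i\neq b$, because no such $i$ loses a predecessor.
- $T'_x\subseteq Y\setminus\{b\}$, and hence $J(T'_x)\subseteq Y$.

Theorem 4.3 also gives $\lambda(J(T_b))=\lambda(I_b^H)$. It follows that
$$\mathrm{cost}(\tau')-\mathrm{cost}(\tau)\le\phi(\lambda(Y))-\phi(\lambda(I_b^H))<0,$$
a contradiction. So $b$ is the first node of $Y$ in every topological order of $H$, which means that it is an ancestor in $H$ of all of $Y$.

**Part 2.** Call $b\in B$ *shared* if $\mathrm{an}(b)$ meets $\mathrm{an}(B\setminus\{b\})$. Fix a minimizer $H$ and one of its topological orders.

If $b$ is the $r$-th node of $B$ from the end, then $T_b$ contains $r$ nodes of the clique $B$. Hence $\lambda(I_b^H)\ge r\min_{i\in X}\lambda_i$. By part 1, an unshared $b$ is inverted unless $r\le\rho|\mathrm{an}(b)|$. For every $t>0$ we obtain a bound that does not depend on $H$:
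$$N\le\#\{b\in B\text{ shared}\}+t+\#\{b\in B:\rho|\mathrm{an}(b)|>t\}.\tag{5}$$

A directed path is determined by its node set. So the expected number of paths with $r$ edges ending at a given node is at most $\binom dr(\gamma/d)^r\le\gamma^r/r!$. Thus $\mathbb E|\mathrm{an}(b)|\le e^\gamma$. By Markov's inequality, the last term of (5) has expectation at most $k\rho e^\gamma/t$.

If two distinct nodes have a common ancestor, their last common ancestor reaches them by two paths that share only their start. One of the paths may be trivial. The expected number of ordered pairs of such paths is at most
$$d\sum_{r,s\ge0}\frac{\gamma^{r+s}}{r!\,s!}=de^{2\gamma}.$$
Both endpoints lie in $B$ with probability at most $k^2/d^2$. So the first term of (5) has expectation at most $e^{2\gamma}k^2/d$. Taking $t=\sqrt{k\rho e^\gamma}$ gives the claim. ∎

### Proof of Proposition 4.6

**Part 1.** Given $H$, restrict one of its topological orders to $R$, and let $v$ be a deepest node of the resulting forest. Since $v\in K_v$, (3) shows that a shift of $v$ changes at least $\mathrm{depth}(v)\ge\mathrm{td}(U)$ mechanisms in $R$.

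Conversely, take a complete DAG that starts with an order of $R$ of least height. By Lemma A.2, a shift of $v\in\mathrm{an}(S)$ changes $\mathrm{depth}(\ell_v)\le\mathrm{td}(U)$ mechanisms in $R$. Other shifts change none of them.

**Part 2.** Here $U$ is a path, whose elimination trees are the binary search trees on $1,\dots,d$. The scopes $\{1\},\{1,2\},\dots,\{d-1,d\},\{d\}$ correspond to the $d+1$ gaps around the keys. The external leaf of a gap hangs below its deepest adjacent key. So (1) is the mean length of an order-preserving binary prefix code for $\lambda$.

The least such length lies between $\mathrm{Ent}(\lambda)$ and $\mathrm{Ent}(\lambda)+2$ [17]. By continuity, this also holds if the selector has rate zero.

Given a tree with code lengths $h_v$, put $\lambda_v=2^{-h_v}$. By Kraft's equality and Gibbs' inequality, any tree with different lengths has strictly larger cost. The sequence of leaf depths determines a full ordered binary tree, so the given tree is the unique optimum.

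**Part 3.** It is NP-hard to compute the least total depth $m^*$ of an elimination tree of a graph [16, Corollary 9]. Since $m^*$ is additive over components, we may take the graph to be connected, with $d\ge2$ nodes.

Let these nodes be observed variables without parents, and add one static selector on the endpoints of each edge. Then $U$ is the given graph, and the observed members of $J(T_i)$ are exactly $T_i$. Give every observed variable the shift probability $p=1/(2d^3)$. For $m\le d$,
$$0\le mp-\big(1-(1-p)^m\big)\le d^2p^2/2.$$
Since $\sum_i|T_i|$ is the total depth, Theorem 4.3 shows that $p^{-1}\min_H\mathbb E|A^H|$ is within $1/4$ of the integer $m^*$. ∎

### Proof of Proposition 4.7

**Part 1.** Put $f(t)=g(1-e^{-t})$. For $d=2$, the causal order scores $f(\lambda_1+\lambda_2)+f(\lambda_2)$, and the reverse order scores $2f(\lambda_1+\lambda_2)$. So $f$ must be strictly increasing.

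For $d=3$, the score of $(1,2,3)$ minus that of $(2,1,3)$ is $f(\lambda_2+\lambda_3)-f(\lambda_1+\lambda_2)$. This is positive when $\lambda_3>\lambda_1$.

**Part 2.** The total correlation is the sum of the entropies of the indicators minus the entropy of $A^H$. The $i$-th indicator has entropy $\lambda(I_i^H)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.

By (2), every $v\in V$ lies in some $I_i^H$: take $i=v$, a child of a confounder, or a parent of a selector. So each nonempty value of $A^H$ has probability $a\varepsilon+O(\varepsilon^2)$, where the coefficients $a$ sum to $\lambda(V)$. The total correlation is therefore
$$\Big(\sum_i\lambda(I_i^H)-\lambda(V)\Big)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).$$
There are finitely many DAGs, so the claim follows. ∎

### Proof of Theorem 5.1

Extend the scopes to all $v\in V$ by $K_v=\mathrm{fa}(v)\cap X$. By (2), $L_e$ is the union of the $K_v$ over the variables $v$ that shift in pair $e$.

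Also by (2), in any complete DAG a shift of $v$ changes the mechanism of the last node of $K_v$, and no later mechanism. The event $\Delta=\{v\}$ has positive probability whenever $p_v>0$. An order is therefore irredundant exactly when each $i\in X$ is last in $K_{m(i)}$ for some $m(i)\in V$ with $p_{m(i)}>0$. Such a map $m$ is injective. For a causal order we may take $m(i)=i$.

**Part 1.** Causal orders are irredundant, and indistinguishable models have the same irredundant orders. This proves one direction.

For the other, take an irredundant order with map $m$. Define $\mathcal G'$ by giving each $i$ the parents $K_{m(i)}\setminus\{i\}$ and the rate $\lambda_{m(i)}$. For each $v\in V\setminus m(X)$, add a selector with parents $K_v$ and rate $\lambda_v$. The given order is causal for $\mathcal G'$. The nodes of the two graphs are in a bijection that preserves scopes and rates.

We first show that $m(i)=i$ for $i\notin R$, by induction in reverse causal order. The only scopes containing $i$ belong to $i$ and its children. Each child $k$ is observed and outside $R$, so $m(k)=k$. Injectivity forces $m(i)=i$.

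Thus nodes outside $R$ keep their parents, and all other nodes of $\mathcal G'$ have their parents in $R$. Each $i\in R$ lies in $K_v$ for at least two $v\in R\cup S$, namely itself and a child. So in $\mathcal G'$ it has a child that lies in $R$ or is a selector. By acyclicity, $\mathcal G'$ also has the selected region $R$.

For any $(i,C)$, the ancestor set in (2) consists of $R$, the selectors, and the ancestors of $\{i\}\cup C$ outside $R$. These sets correspond under the bijection. With the selectors deleted, the moral graph is in both cases the union of the same scopes. Hence the sets $I(i\mid C)$ correspond, and the models are indistinguishable.

**Part 2.** If all selectors are static, $m$ is a permutation of $X$. Since $m(i)\in K_{m(i)}$, the node $m(i)$ comes no later than $i$. This forces $m$ to be the identity, so every node follows its parents.

**Part 3.** Each appended node is last in some $L_e$, and hence last in the scope of a variable that shifted. So any returned order is irredundant.

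For $i\in X$, the event $\Delta=\{i\}$ has probability at least $p_ie^{-\lambda(V)}$. By a union bound, with probability at least $1-\delta$ every $K_i$ occurs among the $L_e$. The algorithm then cannot stall, because the first unplaced node $i$ of a causal order satisfies $K_i\setminus W=\{i\}$.

If all selectors are static, the returned order is causal by part 2. Any $L_e$ with last element $i$ then includes a shift of $i$, and so contains $K_i$. One of these sets equals $K_i$, so the returned parents are $\mathrm{pa}(i)$. ∎
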